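# On Estimating an Analytic Mean Response Before the Question Is Asked

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator of a mean response is called invariant if it does not depend on how many derivatives are wanted. We ask whether an estimator can ignore the analyst's question altogether and still answer every linear question nearly as well as a procedure built for that question. For a standard class of analytic functions on an interval, with known radius and normal errors of known variance, it can. For every design and sample size, we construct one analytic estimator whose root mean square risk is at most 33 times the minimax risk for every linear target and every seminorm loss. This covers all derivatives at all points, with no growth of the constant in the order. A refined bound gives the exact asymptotic minimax constant whenever the modulus of continuity is negligible against the risk. For periodic responses and equispaced designs we obtain two sharp complements. Linear estimators lose a factor of order $\log\log n$ on some derivative, and choosing the order of the derivative at a given point after seeing the data costs a factor $(1+o(1))\sqrt{2\log\log\log n}$.

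**Key words:** Analytic regression, invariance, Kolmogorov widths, loss adaptation, minimax risk, self-consistency.

## 1 Introduction

We observe

$$Y_i=\mu(x_i)+\epsilon_i,\qquad i\in\{1,\dots,n\}.\tag{1}$$

The $x_i\in[-1,1]$ are fixed and arbitrary, with repetitions allowed. Unless stated otherwise, the $\epsilon_i$ are independent $N(0,\sigma^2)$. The mean response lies in

$$\mathcal F:=\Big\{f\in C^\infty[-1,1]:\ \sup_x|f^{(j)}(x)|\le B_j\text{ for all }j\ge0\Big\},\qquad B_j:=K_0\,j!\,2^{-j},\tag{2}$$

and $K_0,\sigma>0$ are known. Let $\|\cdot\|$ be the norm on the span of $\mathcal F$ whose unit ball is $\mathcal F$.

Charnigo and Srinivasan [4] work with the derivative bounds (2). Their extended compound estimator is *self-consistent*, meaning that derivatives are estimated by differentiating it, and *invariant*, meaning that it is computed without knowing how many derivatives will be needed. Its proved rates are slower than every power of $n$. They note the lack of a yardstick for such estimators, and they liken invariance to Scheffé's method in the analysis of variance.

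Scheffé's method protects every contrast. The corresponding demand here is that one estimator should serve every linear question about $\mu$, whether it concerns a derivative, an integral or an extrapolated value, in whatever norm is later chosen. Our goal is to determine what this demand costs.

A *question* is a linear map $L$ from the span of $\mathcal F$ into a space with a seminorm $\|\cdot\|_L$, bounded on $\mathcal F$. The risk of a statistic $a(Y)$ with values in that space is $\sup_{\mu\in\mathcal F}(\mathbb E\|a-L\mu\|_L^2)^{1/2}$. Let $R(L)$ be the infimum of this risk over all statistics with measurable loss. These competitors may be tailored to $L$ and need not be self-consistent. We write $r_j(x)$ for $R(L)$ when $Lf=f^{(j)}(x)$.

**Property P1: Invariance at Price $C$.** An estimator $\widehat\mu$ is invariant at price $C$ if, for every question $L$, the risk of $L\widehat\mu$ is at most $C\,R(L)$.

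One should not expect Property P1 with a bounded price in general. Over certain Besov classes, no estimator is rate optimal both globally and at every point (Cai, Low and Zhao [3]). Bickel and Ritov [2] show that plug-in optimality can also fail for large families of linear functionals.

The positive results known to us restrict the questions or the geometry.

- Efromovich [8] obtains sharp constants for a function and its derivatives under integrated squared loss. Liu and Li [16] obtain nearly optimal rates for derivatives with one kernel ridge estimator.
- Schmidt-Hieber [19] adapts to all $L^p$ losses in white noise.
- For analytic classes, Golubev, Levit and Tsybakov [10] and Ibragimov [12] give asymptotic minimax results for specified losses, under equispaced sampling or in white noise.
- For arbitrary designs, Donoho [6] treats one linear functional at a time. Li [15] treats all linear functionals at once when the class is an ellipsoid, which (2) is not.
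- Juditsky and Nemirovski [13] allow arbitrary designs and many norms. Their estimator depends on the norm, their class and norm must have a special form, and they lose a logarithmic factor.

We prove that $\mathcal F$ admits invariance at price 33 under every design. The construction has two steps. First, an optimization problem yields a linear smoother for which, in effect, only a bounded number of directions lie near the noise level. Second, we apply this smoother to the residuals from a pilot fit inside $\mathcal F$.

Section 2 gives the construction and the main theorem, which also covers bounded holomorphic functions. Section 3 shows, for periodic responses, that a nonlinear step is unavoidable. Section 4 lets the data select the derivative. Section 5 concludes, and all proofs are in the Appendix.

## 2 Invariant Estimation for All Questions

Put $Tf:=(f(x_1),\dots,f(x_n))/\sigma$ and $y:=Y/\sigma$. Then $y=T\mu+\xi$ with $\xi$ standard normal. We write $|\cdot|$ for the Euclidean norm. The set $T\mathcal F$ is compact, convex and symmetric. The modulus of continuity of a question, as in [6], is

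$$\omega(L):=\sup\{\|Lf\|_L:\ f\in\mathcal F,\ |Tf|\le1\}.$$

By homogeneity,

$$\|Lg\|_L\le\omega(L)\max\{\|g\|,|Tg|\}\quad\text{for all }g\text{ in the span of }\mathcal F.\tag{3}$$

### 2.1 Obtaining a smoother from an optimization problem

Define the Kolmogorov widths $a_k:=\inf_E\max_{z\in T\mathcal F}\operatorname{dist}(z,E)$, where $E$ ranges over the subspaces of $\mathbb R^n$ of dimension less than $k$.

**Property P2: Geometric Widths.** A class and a design have geometric widths with lag $m$ if $a_{k+m}\le a_k/2$ for all $k\ge1$.

This is the only consequence of analyticity that Section 2 uses. For a connected open set $\Omega\subset\mathbb C$ containing $[-1,1]$, let $\mathcal F_\Omega$ consist of the holomorphic functions on $\Omega$ that are real on $[-1,1]$ and bounded in modulus by $K_0$. All our definitions apply equally to this class.

**Theorem 2.1** *For every design, $\mathcal F$ has geometric widths with lag 1, and $\mathcal F_\Omega$ has geometric widths with a lag depending only on $\Omega$.*

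Let $H$ maximize

$$\operatorname{tr}\{H(I+H)^{-1}\}\tag{4}$$

over the convex hull of $\{zz^\top:z\in T\mathcal F\}$. This hull is compact, so we may write $H=\sum_l p_l(Tf_l)(Tf_l)^\top$ with finitely many $f_l\in\mathcal F$ and probabilities $p_l$. Define

$$Sv:=\sum_l p_l\,\langle Tf_l,(I+H)^{-1}v\rangle f_l,\qquad \Gamma:=H^{1/2}(I+H)^{-1}.\tag{5}$$

Problem (4) is the familiar search for a least favorable covariance in linear minimax estimation (Pinsker [17]). We analyze it through its first-order condition, as in the equivalence theory of optimal design (Kiefer [14]).

**Theorem 2.2** *Under Property P2 there is a number $b\ge1$ such that, for all $v\in\mathbb R^n$ and $f\in\mathcal F$,*

$$\|Sv\|\le|\Gamma v|,\qquad |TSv|\le|v|,\qquad |(I-TS)Tf|\le b,\qquad \operatorname{tr}\Gamma^2\le b^2.\tag{6}$$

*Moreover $\|\Gamma\|_{\rm op}\le1/2$, and $b$ and $\operatorname{tr}\Gamma$ are bounded in terms of $m$ alone. If $m=1$, then $b\le1.36$ and $\operatorname{tr}\Gamma\le4.71$.*

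### 2.2 Optimality through a pilot fit

Let $z^*$ minimize $|\Gamma(y-z)|$ over $z\in T\mathcal F$. The vector $\Gamma z^*$ is the Euclidean projection of $\Gamma y$ onto $\Gamma T\mathcal F$, so it is unique and continuous in $y$. Fix a sequence in $\mathcal F$ whose image under $\Gamma T$ is dense in $\Gamma T\mathcal F$, and let $h$ be its first member with $|\Gamma(Th-z^*)|\le1/10$. The tolerance serves only to make $h$ measurable. Our estimator is

$$\widehat\mu:=h+S(y-Th).\tag{7}$$

It is an analytic function, defined without reference to any question.

**Theorem 2.3** *Consider model (1) with class (2). For every $n$, every design, every $K_0$ and $\sigma$, and every question $L$,*

$$\sup_{\mu\in\mathcal F}\big(\mathbb E\|L\widehat\mu-L\mu\|_L^2\big)^{1/2}\le R(L)+19\,\omega(L)\le33\,R(L).\tag{8}$$

*Also $\big|R(L)-(\mathbb E\|LS\xi\|_L^2)^{1/2}\big|\le15\,\omega(L)$. For $\mathcal F_\Omega$, the same statements hold with $15$, $19$ and $33$ replaced by constants depending only on $\Omega$.*

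**Remark 1.** The coefficient of $R(L)$ in the first bound is 1. Hence $\widehat\mu$ is asymptotically minimax, with the exact constant, along any sequence of designs and questions with $\omega(L)=o(R(L))$. For example, the Euclidean loss for the fitted values $T\mu$ has $\omega\le1$, so the exact constant is attained whenever the minimax risk diverges.

**Remark 2.** Suppose that $\|\cdot\|_L$ comes from an inner product, as it does for pointwise and Sobolev losses. Then (8), with the same right side, holds for all independent zero-mean errors with variances at most $\sigma^2$. This is the error model of [4].

**Remark 3.** The unconstrained minimax risk is therefore a fair yardstick for self-consistent and invariant estimators. For equispaced designs, local polynomials of high fixed degree give $r_j(x)=O(n^{-1/2+\delta})$ for each $j$ and $\delta>0$, and $\widehat\mu$ inherits these rates. Such rates are familiar for analytic functions. What (8) adds is uniformity over questions and designs.

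**Remark 4.** Both ingredients of (7) have precedents. Smoothing residuals is Tukey's twicing. In deterministic optimal recovery, any member of the class that fits the data is within a factor 2 of optimal for every linear problem (see [6] for that setting). With random errors, the constraint that the fit must satisfy is no longer given. Theorem 2.2 supplies it.

## 3 Necessity of a Nonlinear Step

For any single linear functional, some linear estimator is minimax up to a small factor [6]. One might therefore hope to dispense with the pilot fit. We show that this is impossible for periodic responses, even if the only questions are derivatives.

Let $\mathcal F^\circ$ consist of the smooth 2-periodic functions on $\mathbb R$ that obey the bounds in (2). The *periodic setting* is model (1) with class $\mathcal F^\circ$, design $x_i=-1+2i/n$, fixed $K_0$ and $\sigma$, and $n$ sufficiently large. Minimax risks then refer to $\mathcal F^\circ$. In this setting we take $S$ to be a trigonometric least squares smoother, which is specified along with $\Gamma$ in the Appendix.

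Let $\Lambda_n$ be the infimum, over estimators $\widetilde\mu=q_0+\sum_iY_iq_i$ with smooth 2-periodic $q_i$, of

$$\sup_{j\ge0}\ \sup_x\ \sup_{\mu\in\mathcal F^\circ}\ \frac{\big(\mathbb E[\widetilde\mu^{(j)}(x)-\mu^{(j)}(x)]^2\big)^{1/2}}{r_j(x)}.$$

**Theorem 3.1** *In the periodic setting, (7) satisfies Theorem 2.3 with other absolute constants. In contrast, $c\log\log n\le\Lambda_n\le C\log\log n$ for absolute constants $c,C>0$.*

The reason is as follows. A linear estimator that is accurate for $\mu$ and controls every derivative must cut off frequencies sharply. A derivative of order about $\tfrac12\log n$ is concentrated around the cutoff, where it suffers a logarithmic Lebesgue constant.

## 4 Choosing the Derivative After Seeing the Data

Theorem 2.3 allows any question that is chosen independently of the errors. If the data select the order and the location, the relevant loss is

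$$\sup_{j\ge0}\ \sup_{x\in[-1,1]}\frac{|\widehat\mu^{(j)}(x)-\mu^{(j)}(x)|}{r_j(x)}.\tag{9}$$

This is itself the loss of a question, so no new estimator is needed.

**Theorem 4.1** *Consider model (1) with class (2) and any design. Under loss (9), the risk of $\widehat\mu$ exceeds the minimax risk by at most 32. It is at most $C\sqrt{\log\log(16+nK_0^2/\sigma^2)}$ for an absolute constant $C$.*

When only the order is selected, we can find the exact price in the periodic setting.

**Theorem 4.2** *In the periodic setting, fix $x$ and use the loss $\sup_{j\ge0}|a_j-\mu^{(j)}(x)|/r_j(x)$ for a sequence of statistics $(a_j)$. The minimax risk is*

$$(1+o(1))\sqrt{2\log\log\log n},$$

*and $a_j=\widehat\mu^{(j)}(x)$ attains it up to an additive constant.*

**Remark 5.** The smoother in the periodic setting has rank of order $\log n$, so Scheffé's multiplier has order $\sqrt{\log n}$. A Bonferroni correction for $\log n$ derivative orders would give $\sqrt{2\log\log n}$. The true price is smaller than both, because estimates of the $j$th and $j'$th derivatives of the same parity decorrelate only when $j'/j$ is far from 1.

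## 5 Discussion

For analytic mean responses in one covariate, invariance can be extended from the number of derivatives to all linear questions at a bounded cost, under every design. In the periodic setting, larger costs arise when the estimator is required to be linear or when the data choose the derivative, and we have determined both.

Our results have three limitations. The class and the error variance are assumed known. The estimator is defined through convex programs over an infinite-dimensional class, and we make no claim about computing time. Finally, Theorems 3.1 and 4.2 are proved only in the periodic setting.

## Appendix

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Proof of Theorem 2.1.** Suppose that every $f$ in the class can be written as $f=\ell+qg$. Here $\ell$ is a polynomial of degree less than $m$, the function $2g$ belongs to the class, and $q$ is a fixed function with $|q|\le1$ on $[-1,1]$. Given a subspace $E\subset\mathbb R^n$, let $E'$ be the sum of $\operatorname{diag}(q(x_i))E$ and the image under $T$ of those polynomials. Then $\dim E'\le\dim E+m$ and $\operatorname{dist}(Tf,E')\le\operatorname{dist}(Tg,E)$. Hence $a_{k+m}\le a_k/2$.

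For $\mathcal F$, take $m=1$, $\ell=f(0)$, $q(x)=x$ and $g(x)=\int_0^1f'(tx)\,dt$. Then $|g^{(j)}|\le B_{j+1}/(j+1)=B_j/2$, as required.

For $\mathcal F_\Omega$, let $q$ be the Chebyshev polynomial of degree $m$, and let $\ell$ interpolate $f$ at its zeros. Fix two distinct ellipses with foci $\pm1$ that lie in $\Omega$ together with their interiors. If $\mathcal E$ is either ellipse and $z\in\Omega\setminus\mathcal E$, the residue theorem gives

$$g(z)=\frac1{2\pi i}\oint_{\mathcal E}\frac{f(w)\,dw}{q(w)(w-z)}+\frac{f(z)}{q(z)}\,1\{z\text{ is outside }\mathcal E\}.$$

Every $z$ lies at a distance from one of the ellipses that is at least half the distance between them. On and outside the inner ellipse, $|q|\ge(\rho^m-1)/2$ for some $\rho>1$. Thus $\sup_\Omega|g|\le K_0/2$ once $m$ exceeds a number depending only on $\Omega$. ∎

**Proof of Theorem 2.2.** We have $TS=H(I+H)^{-1}$. Hence $|TSv|\le|v|$ and $I-TS=(I+H)^{-1}$. By the Cauchy–Schwarz inequality,

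$$\|Sv\|\le\sum_lp_l\,|\langle Tf_l,(I+H)^{-1}v\rangle|\le|\Gamma v|.$$

Put $b:=\max\{1,(\operatorname{tr}\Gamma^2)^{1/2}\}$. For $z\in T\mathcal F$, the derivative of (4) at $H$ in the direction $zz^\top-H$ is nonpositive. That is,

$$|(I+H)^{-1}z|^2\le\operatorname{tr}\{H(I+H)^{-2}\}=\operatorname{tr}\Gamma^2\le b^2.\tag{10}$$

This proves (6).

Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $H$. Those of $\Gamma$ are $\gamma_k=\sqrt{t_k}/(1+t_k)\le1/2$. We compare $t_k$ with $a_k$ in both directions.

If $T\mathcal F$ is within distance $a$ of $E$, then $u^\top Hu\le a^2$ for every unit vector $u\perp E$. The Courant–Fischer theorem therefore gives $t_k\le a_k^2$. Conversely, take $E$ to be the span of the first $k-1$ eigenvectors. Then (10) gives $a_k\le b(1+t_k)$. Together,

$$\gamma_k^2\le\min\{1/4,\ a_k^2,\ b/a_k\}.\tag{11}$$

Split the indices into $m$ residue classes. Within each class, $a_k$ falls by a factor of at least 2 at every step. Summing geometric series, we find the following for each class.

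- The indices with $a_k\le1/2$ contribute at most $1/3$ to $\sum\gamma_k^2$ and at most $1$ to $\sum\gamma_k$.
- The indices with $a_k\ge4b$ contribute at most $1/2$ and $1.71$, respectively.
- At most $\nu:=\lceil\log_2(8b)\rceil$ indices remain.

Therefore

$$\operatorname{tr}\Gamma^2\le m(5/6+\nu/4),\qquad \operatorname{tr}\Gamma\le m(2.71+\nu/2).$$

Either $b=1$ or $b^2=\operatorname{tr}\Gamma^2$, so the first inequality bounds $b$ in terms of $m$. The second then bounds $\operatorname{tr}\Gamma$.

If $m=1$ and $b>2$, we would have $b^2\le11/6+(\log_2b)/4$, which is false. So for $m=1$ we get $b\le2$ and $\nu\le4$, whence $b^2\le11/6$ and $\operatorname{tr}\Gamma\le4.71$. ∎

**Proof of Theorem 2.3.** We prove three inequalities, assuming only that $S$ is linear, that $\Gamma$ is positive semidefinite, and that (6) holds with $b\ge1$. Write $R=R(L)$, $\omega=\omega(L)$, $G:=(\mathbb E\|LS\xi\|_L^2)^{1/2}$ and $\beta:=\max\{1,\|\Gamma\|_{\rm op}\}$. By (3) and (6),

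$$\|LSv\|_L\le\beta\,\omega\,|v|.\tag{12}$$

*Upper Bound.* We have $\widehat\mu-\mu=S\xi+g$, where $g:=(h-\mu)-ST(h-\mu)$. Projection onto a convex set is a contraction, so $|\Gamma T(h-\mu)|\le|\Gamma\xi|+0.1$. By (6),

$$\|g\|\le2.1+|\Gamma\xi|,\qquad |Tg|=|(I-TS)T(h-\mu)|\le2b.$$

Now (3) gives $\|Lg\|_L\le\omega(2b+0.1+|\Gamma\xi|)$. Since $\mathbb E|\Gamma\xi|^2\le b^2$,

$$\big(\mathbb E\|L\widehat\mu-L\mu\|_L^2\big)^{1/2}\le G+(3b+0.1)\,\omega.\tag{13}$$

*First Lower Bound.* Let $f\in\mathcal F$ have $\delta:=|Tf|\le1$, and let $p_\pm$ be the densities of $y$ under $\pm f$. For any $a$, we have $\|a-Lf\|_L+\|a+Lf\|_L\ge2\|Lf\|_L$. The average mean square loss under $\pm f$ is therefore at least

$$\|Lf\|_L^2\int\frac{2p_+p_-}{p_++p_-}=\|Lf\|_L^2\,e^{-\delta^2/2}\,\mathbb E\frac1{\cosh(\delta Z)}\ge\|Lf\|_L^2\,e^{-\delta^2},$$

where $Z$ is standard normal and the last step is Jensen's inequality. Hence

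$$\omega\le\sqrt e\,R.\tag{14}$$

*Second Lower Bound.* We use a transportation version of the van Trees argument [9]; see [1] for related uses of logarithmic Sobolev inequalities. Let $e_k$ be orthonormal eigenvectors of $\Gamma$ for its positive eigenvalues $\gamma_k$. Note that $S$ vanishes on the kernel of $\Gamma$.

Put $A_k:=(\gamma_k\operatorname{tr}\Gamma)^{-1/2}$. Let $\theta=\sum_k\theta_ke_k$, where the $\theta_k$ are independent with densities

$$\phi_k(t)=A_k^{-1}\cos^2\{\pi t/(2A_k)\},\qquad |t|\le A_k.$$

The Fisher information of $\phi_k$ is $\pi^2/A_k^2$. Always $|\Gamma\theta|\le1$, so $\mu:=S\theta$ lies in $\mathcal F$.

Let $\eta$ be standard normal on the range of $\Gamma$, and let $\eta'$ be standard normal on $\mathbb R^n$, with $\theta,\eta,\eta'$ independent. Put $z:=\theta+\eta$. Since $TS$ is a contraction, we may generate the data as

$$y:=TSz+\{I-TS(TS)^\top\}^{1/2}\eta',$$

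which has law $N(T\mu,I)$ given $\theta$.

Given $z_k$, the density of $\eta_k$ relative to $N(0,1)$ is proportional to $u\mapsto\phi_k(z_k-u)$. Let $\zeta_k$ be the increasing function of $\eta_k$ that is $N(0,1)$ given $z_k$. This is the optimal quadratic coupling.

Talagrand's inequality [18] bounds the squared Wasserstein distance to $N(0,1)$ by twice the relative entropy. Gross's inequality [11] bounds twice the relative entropy by the relative Fisher information. Applying both conditionally on $z_k$ and averaging gives

$$\mathbb E(\eta_k-\zeta_k)^2\le\mathbb E\,(\phi_k'/\phi_k)^2(\theta_k)=\pi^2/A_k^2.$$

Thus $\zeta:=\sum_k\zeta_ke_k$ is standard normal on the range of $\Gamma$, is independent of $(z,\eta')$, and satisfies $\mathbb E|\eta-\zeta|^2\le\pi^2(\operatorname{tr}\Gamma)^2$.

For any statistic $a$,

$$a(y)-L\mu=\{a(y)-LSz\}+LS\zeta+LS(\eta-\zeta).$$

The term in braces is independent of $\zeta$. By convexity and the symmetry of $\zeta$, we have $\mathbb E\|w+LS\zeta\|_L^2\ge G^2$ for each fixed $w$. Minkowski's inequality and (12) now give

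$$G\le R+\pi\beta(\operatorname{tr}\Gamma)\,\omega.\tag{15}$$

*Conclusion.* For $\mathcal F$, Theorems 2.1 and 2.2 give $\beta=1$, $3b+0.1\le4.18$ and $\pi\operatorname{tr}\Gamma\le14.8$. The assertions follow from (13)–(15), since $1+19\sqrt e<33$. The case of $\mathcal F_\Omega$ is the same, with constants depending on the lag.

For Remark 2, note that (13) uses normality only through $G$ and $\mathbb E|\Gamma\xi|^2$. For an inner product seminorm, neither quantity increases when the covariance of $\xi$ is at most $I$. ∎

**Proof of Theorem 3.1.** We treat the smoother, the upper bound and the lower bound in turn.

*The Smoother.* Put $\varepsilon:=\sigma/\sqrt n$ and $\tau_0:=K_0$. For $k\ge1$, put $\tau_k:=\min_jB_j/(\pi k)^j$. The minimum is attained at $j=\lfloor2\pi k\rfloor\ge k$, and it follows that $\tau_{k+1}\le\tau_k/2$ for all $k\ge0$.

A cosine of frequency $\pi k$ and amplitude $\tau_k$ belongs to $\mathcal F^\circ$. The coefficient of $e^{\pm i\pi kx}$ in any $f\in\mathcal F^\circ$ has modulus at most $\tau_k$. Let $N:=\max\{k:\tau_k\ge\varepsilon\}$. By Stirling's formula, $N\sim(\log n)/(4\pi)$. Also,

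$$\tau_{N-l}\ge2^l\varepsilon\quad(0\le l\le N),\qquad \tau_{N+l}\le2^{1-l}\varepsilon\quad(l\ge1).\tag{16}$$

Let $\varphi$ range over $1$, $\sqrt2\cos\pi kx$ and $\sqrt2\sin\pi kx$ for $1\le k\le N$, and let $k(\varphi)$ be the frequency index. The vectors $e_\varphi:=\varepsilon T\varphi$ are orthonormal because $n>2N$. Define

$$Sv:=\varepsilon\sum_\varphi\langle e_\varphi,v\rangle\varphi,\qquad \Gamma:=3\sum_\varphi2^{(k(\varphi)-N)/2}e_\varphi e_\varphi^\top.$$

Then $TS$ is an orthogonal projection. By (16) and the Cauchy–Schwarz inequality,

$$\|Sv\|\le\sqrt2\sum_\varphi2^{k(\varphi)-N}|\langle e_\varphi,v\rangle|\le|\Gamma v|.$$

For $f\in\mathcal F^\circ$, let $t$ be $f$ minus its Fourier partial sum of degree $N$. Then $f-STf=t-STt$. By (16), $\sup|t|\le4\varepsilon$, so $|Tt|\le4$. Thus (6) holds with $b=6$, $\|\Gamma\|_{\rm op}=3$ and $\operatorname{tr}\Gamma\le21$. Inequalities (13)–(15) prove the first assertion.

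We also record a bound on $r_j(x)$. The variance of $(S\xi)^{(j)}(x)$ is

$$s_j^2:=\varepsilon^2\Big\{1_{j=0}+2\sum_{k=1}^N(\pi k)^{2j}\Big\}\ge\frac{2N}{2j+1}\,\varepsilon^2(\pi N)^{2j}.\tag{17}$$

For $j\le N/2$, (16) gives

$$|t^{(j)}|\le2\varepsilon(\pi N)^j\sum_{l\ge1}2^{1-l}e^{jl/N}\le C\varepsilon(\pi N)^j.$$

The map $ST$ sends each complex exponential either to zero or to an exponential of modulus one and degree at most $N$. Hence $|(STt)^{(j)}|\le4\varepsilon(\pi N)^j$. Using the estimator $Sy$, we conclude that

$$r_j(x)^2\le s_j^2+C\varepsilon^2(\pi N)^{2j}\qquad(j\le N/2).\tag{18}$$

*Upper Bound for $\Lambda_n$.* Fourier partial sums commute with differentiation and have Lebesgue constant $O(\log N)$. So the bias $g=STt-t$ of $Sy$ satisfies $\|g\|\le C\log N$ and $|Tg|\le4$. Now (3), (12) and (14) give $\Lambda_n\le C\log N$.

*Lower Bound for $\Lambda_n$.* We combine translation averaging with Fejér's polynomials, both classical devices for bounding Fourier projections [20]. Suppose that $q_0+Ay$ has ratio at most $\Lambda$. We may assume $\Lambda\le\log N$. Considering the bias at $\pm f$, and then the variance, gives

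$$|(ATf-f)^{(j)}(x)|\le\Lambda\,r_j(x)\,\|f\|,\qquad |(Av)^{(j)}(x)|\le\Lambda\,r_j(x)\,|v|.\tag{19}$$

Here $r_j(x)\le B_j$, by using the zero estimator, and $r_0(x)\le C\varepsilon\sqrt N$ by (18).

Let $f_\theta:=f(\cdot-\theta)$ and $Pf(x):=\frac12\int_{-1}^1(ATf_\theta)(x+\theta)\,d\theta$. This operator commutes with translations, so it multiplies $e^{i\pi kx}$ by a number $m_k$, with $m_{-k}=\overline{m_k}$. Averaging (19) gives

$$\|Pf-f\|\le\Lambda\|f\|,\qquad \sup|Pf-f|\le C\Lambda\varepsilon\sqrt N\,\|f\|,\qquad \|Pf\|\le\Lambda\sup|f|/\varepsilon.\tag{20}$$

Apply the second and third inequalities to $f=\tau_k\cos\pi kx$, and use (16). For $1\le l<N$ we obtain

$$|m_{N-l}-1|\le C\Lambda\sqrt N\,2^{-l},\qquad |m_{N+l}|\le\Lambda\,2^{1-l}.$$

Both bounds are $o(1)$ uniformly over $N^{1/4}\le l\le N^{1/2}$. Sums over $l$ below run over this range.

Put $\lambda:=2\pi N$, $J:=\lfloor\lambda\rfloor$ and $u(x):=\sum_l\sin(\pi lx)/l$. Then $\sup|u|\le C$. Let $f$ be the trigonometric polynomial of mean zero with

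$$f^{(J)}(x)=2B_J\sin(\pi Nx)\,u(x)=B_J\sum_l\frac{\cos\pi(N-l)x-\cos\pi(N+l)x}{l}.$$

We claim that $\|f\|\le C$. With $D=d/dx$, for every $j\ge0$,

$$f^{(j)}=2B_J\operatorname{Im}\Big[e^{i\pi Nx}(i\pi N)^{j-J}\Big(1+\frac D{i\pi N}\Big)^{j-J}u\Big].$$

By Bernstein's inequality, $D/(\pi N)$ has supremum norm at most $\delta:=N^{-1/2}$ on trigonometric polynomials of degree at most $N^{1/2}$. Hence $1+D/(i\pi N)$ and its inverse have norm at most $e^{2\delta}$ there, and

$$\frac{\sup|f^{(j)}|}{B_j}\le C\,\frac{\lambda^j/j!}{\lambda^J/J!}\,e^{2\delta|j-J|}.$$

By Stirling's formula, $\max_js^j/j!$ is within constant factors of $e^s/\sqrt s$ for $s\ge1$. Apply this with $s=\lambda$ and with $s=\lambda e^\rho$, where $\rho=\pm2\delta$ has the sign of $j-J$. The right side is then at most $C\exp(\lambda e^\rho-\lambda-\rho J)$, which is bounded because $\lambda\rho^2=8\pi$. The claim follows.

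Finally, $f^{(J)}(0)=0$, whereas

$$(Pf)^{(J)}(0)=B_J\sum_l\frac{\operatorname{Re}(m_{N-l}-m_{N+l})}{l}=\Big(\frac14+o(1)\Big)B_J\log N.$$

The first inequality in (20) gives $\Lambda\ge c\log N$. Since $\log N\sim\log\log n$, the proof is complete. ∎

**Proof of Theorem 4.1.** We use the following tube inequality [5]. If $u$ is a piecewise smooth curve of length $\ell$ on the unit sphere, then

$$\mathbb P\Big(\sup_s|\langle u(s),\xi\rangle|>t\Big)\le(1+\ell/\pi)\,e^{-t^2/2}.$$

For finitely many curves, a union bound and integration give

$$\mathbb E\max_i\sup_s\langle u_i(s),\xi\rangle^2\le2+2\log\sum_i(1+\ell_i/\pi).\tag{21}$$

Let $\omega_j(x)$ be the modulus of $f\mapsto f^{(j)}(x)$. Put $\kappa:=\max\{2,K_0\sqrt n/\sigma\}$ and $J:=\lceil1+\log_2\kappa\rceil$. For $j\ge1$, consider

$$f(t):=K_0\,j!\,j^{-j}\cos\{j(t-x)/2-j\pi/2\}.$$

This function lies in $\mathcal F$ because $j^k/k!\le j^j/j!$ for all $k$. It has $f^{(j)}(x)=B_j$ and $|Tf|\le\kappa\,j!\,j^{-j}\le\kappa2^{1-j}$. Using a constant function for $j=0$, we get

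$$\omega_j(x)\ge B_j/\kappa\quad\text{for all }j,\qquad \omega_j(x)=B_j\quad\text{for }j\ge J.$$

By (14), the question $L$ underlying (9) is thus bounded on $\mathcal F$ and has $\omega(L)\le\sqrt e$. Since $19\sqrt e<32$, the first assertion follows from (8).

By (13) and (14), it remains to show that $\sup_{j,x}|(S\xi)^{(j)}(x)|/\omega_j(x)$ has mean square $O(\log J)$. The orders $j\ge J$ contribute at most $\|S\xi\|\le|\Gamma\xi|$.

For $j<J$, put $d:=8J$, and let $\Pi_j$ be the Taylor polynomial of $(S\xi)^{(j)}$ at 0 of degree $d-1$. Since $\binom{j+d}{j}\le(9e)^J\le2^{5J}$, the remainder at $x$ is at most

$$\|S\xi\|\frac{B_{j+d}}{d!}=\|S\xi\|\,B_j\binom{j+d}{j}2^{-d}\le|\Gamma\xi|\,\omega_j(x).$$

This bound holds for every value of $\xi$. Together with (12), it shows that $\Pi_j(x)$ has standard deviation at most $2\omega_j(x)$.

Write $\Pi_j(x)=\langle v_j(x),\xi\rangle$ for a polynomial vector $v_j$, which we may assume is not identically zero. Divide out the common real zeros of its coordinates and normalize it. The length of the resulting spherical curve is $\pi$ times the expected number of zeros of the corresponding Gaussian polynomial [7], and so is at most $\pi d$. Inequality (21) now gives

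$$\mathbb E\max_{j<J}\sup_x\{\Pi_j(x)/\omega_j(x)\}^2\le4\,[\,2+2\log\{J(1+8J)\}\,].\qquad∎$$

**Proof of Theorem 4.2.** We keep the notation from the proof of Theorem 3.1 and write $r_j=r_j(x)$. By (14), the question in the theorem has modulus at most $\sqrt e$. By (13) and (15), its minimax risk and the risk of $\widehat\mu$ both equal

$$\Big(\mathbb E\sup_j\,(s_j/r_j)^2Z_j^2\Big)^{1/2}+O(1),\qquad Z_j:=(S\xi)^{(j)}(x)/s_j.\tag{22}$$

*Comparison of $s_j$ and $r_j$.* By (12) and (14), $s_j\le Cr_j$ for all $j$. We claim that $s_j/r_j\to1$ uniformly over $j\le N':=N/\log N$. One direction follows from (17) and (18).

For the other, put $w:=\lfloor\sqrt{\log N}\rfloor$. Let $v$ maximize $(Sv)^{(j)}(x)$ over unit vectors in the span of the $e_\varphi$ with $k(\varphi)\le N-w$. By (17), the square of the maximum is at least $s_j^2\{1-w(2j+1)/N\}=(1-o(1))s_j^2$.

Also $|TSv|=1$ and $\|Sv\|\le3\cdot2^{-w/2}$. Thus $\mathcal F^\circ$ contains the family $\{\theta Sv:|\theta|\le A\}$ with $A:=2^{w/2}/3\to\infty$, which is a normal location model of unit variance. The van Trees inequality [9] bounds the minimax mean square error for $\theta$ below by $(1+\pi^2/A^2)^{-1}$. This proves the claim.

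*Upper Bound.* After rotating each sine and cosine pair, we have $Z_j=\pm\langle u(j),\alpha\rangle$ for even $j\ge2$ and $Z_j=\pm\langle u(j),\alpha'\rangle$ for odd $j$. Here $\alpha,\alpha'$ are independent standard normal vectors in $\mathbb R^N$, and $u(s)$ is the unit vector proportional to $(k^s)_{k\le N}$.

The squared speed $|u'(s)|^2$ is the variance of $\log k$ under weights proportional to $k^{2s}$. Using $t^2e^{-t}\le1$ for $t\ge0$,

$$|u'(s)|^2\le\frac{\sum_k(k/N)^{2s}\log^2(N/k)}{\sum_k(k/N)^{2s}}\le\frac{s^{-2}\sum_{k<N}(k/N)^s}{\max\{1,\ N/(2s+1)\}}\le\min\Big\{\frac2{s^2},\ \frac N{s^3}\Big\}.$$

The curve therefore has length $O(\log N)$ on $[1,\infty)$ and length $O(\log\log N)$ on $[N',\infty)$. Apply (21) separately to the orders $j\le N'$ and $j>N'$. The main term of (22) is at most

$$(1+o(1))\sqrt{2\log\log N}+O\big(\sqrt{\log\log\log N}\big).$$

*Lower Bound.* Comparing sums with integrals gives, for $1\le s<s'\le N$,

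$$\langle u(s),u(s')\rangle\le\frac{4\sqrt{(2s+1)(2s'+1)}}{s+s'+1}\le12\sqrt{s/s'}.$$

Take the even orders $j=2\lfloor\log N\rfloor^a\le N'$, for $a=1,2,\dots$. Their number $K$ satisfies $\log K\sim\log\log N$, and their pairwise correlations tend to zero uniformly. By the Sudakov–Fernique comparison with independent normal variables, the expected maximum of the corresponding $|Z_j|$ is at least $(1-o(1))\sqrt{2\log\log N}$.

Since $s_j/r_j\to1$ uniformly over these orders and $\log\log N\sim\log\log\log n$, the theorem follows from (22). ∎
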